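# Sharp Noise Floors for Stochastic Heavy Ball on Smooth Objectives as Momentum Approaches 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic heavy ball (SHB) loses accuracy when its momentum parameter $\beta$ is too close to 1. For strongly convex quadratics, learning rate $\gamma$ and $1-\beta=\Theta(\gamma^\tau)$ with $1\le\tau\le2$, Deng et al. explained this by a lower bound of order $\gamma^{2-\tau}$ on the mean-square error. We prove lower bounds on the time-averaged mean-square error that hold on every $L$-smooth objective with a minimizer, convex or not. If the gradient noise has a density with entropy bounded below, the error has order at least $\gamma/(1-\beta)=\Theta(\gamma^{1-\tau})$. For isotropic Gaussian noise our bound is exact for all $\gamma$ and $\beta$: no smooth objective has a smaller long-run error than the best quadratic. The same order holds for $\tau<2$ under independent sampling of Lipschitz gradients with possibly discrete noise, provided that the noise has a square-integrable envelope and uniformly nonsingular covariance. Under a variance condition alone we obtain a bound of constant order for $\tau\ge1$, and an example shows that this cannot be improved for $\beta$ near 1. The main tool is an entropy balance, based on the fact that a heavy ball step multiplies phase-space volume by $\beta^d$ whatever the objective.

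## 1 Introduction

Consider the minimization of a training loss $R_S:\mathbb R^d\to\mathbb R$ from stochastic gradients $g^k=\nabla R_S(w^k)+e^k$. The stochastic heavy ball method (SHB) adds the momentum term of [Polyak, 1964] to stochastic gradient descent (SGD):

$$w^{k+1}=w^k-\gamma g^k+\beta(w^k-w^{k-1}),\qquad k\ge1, \tag{1}$$

where $\gamma>0$ and $0\le\beta<1$.

[Deng et al., 2024] observed on logistic regression and neural networks that SHB settles at a poor accuracy when $\beta$ is very close to 1. Their Theorem 2 explains this for strongly convex quadratics and independent noise of fixed covariance. If $1-\beta=\Theta(\gamma^\tau)$ with $1\le\tau\le2$, it bounds the mean-square error of two consecutive iterates below by a multiple of $\gamma^{2-\tau}$. None of the models in their experiments is quadratic. We therefore ask whether the loss of accuracy occurs on every smooth objective, and how large it must be.

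### 1.1 A Quadratic Test: Inefficiency of Heavy Ball

Let $R_S(w)=\frac a2\|w\|^2$ with $0<\gamma a<2(1+\beta)$, and let the noise be i.i.d. with $\mathbb E\|e^k\|^2=\sigma^2$. Then (1) is a stable second-order autoregression, and it is well known that

$$\lim_{k\to\infty}\mathbb E\|w^k\|^2=\frac{\gamma\sigma^2(1+\beta)}{(1-\beta)\,a\,\big(2(1+\beta)-\gamma a\big)}. \tag{2}$$

We draw two conclusions.

- The order of (2) is $\gamma^{1-\tau}$. The result of [Deng et al., 2024] is written as $\Theta(\gamma^{2-\tau})$, but its upper estimate is incompatible with (2). We compare with its lower estimate, which is the part that expresses inefficiency.
- Formula (2) does not extend by perturbation. For $\tau>1$ the predicted error grows as $\gamma\to0$, so linearization at the minimizer is not available. Moreover, on a non-quadratic objective the discretization can change the energy by a relative amount of order $\gamma L$ per step, which exceeds the damping $1-\beta$. Proposition 1 shows that this effect can cancel the growth completely.

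### 1.2 Contributions

Our bounds hold for each $L$-smooth objective with a minimizer, and they concern the mean-square error averaged over time.

- **Noise with a density.** If the noise depends on the past only through the current iterate and has entropy bounded below, we prove a finite-horizon lower bound for all $\gamma$ and $\beta$. For isotropic Gaussian noise, its limit is exactly the smallest value of (2) over $a\le L$. See Section 3.1.
- **Discrete noise.** For independently sampled Lipschitz gradients whose noise has a square-integrable envelope and uniformly nonsingular covariance, we prove the order $\gamma^{1-\tau}$ for $1\le\tau<2$. The leading constant is sharp for isotropic covariance. See Section 3.2.
- **Arbitrary unbiased noise.** With only a lower bound on the variance, the long-run error is at least $\gamma\sigma^2/\big(L(2(1-\beta)+\gamma L)\big)$. For $\gamma L\le1$ and $\beta$ close enough to 1, this is optimal up to an absolute constant. See Section 3.3.

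The first two results improve the order $\gamma^{2-\tau}$ by a factor $1/\gamma$ while removing both the quadratic and the convexity assumption.

### 1.3 Related Work

Stationary covariances of momentum methods on quadratics, including (2), are known [Gitman et al., 2019; Liu et al., 2021; Mohammadi et al., 2022; Sahu et al., 2026]. Other lower bounds concern quadratics or specially constructed instances [Kidambi et al., 2018; Ganesh et al., 2023; Kim and Yun, 2026]. Beyond quadratics, the closest result that we know is [Lee et al., 2026]. For strongly convex objectives with a regular Hessian at the minimizer, it gives a Gaussian limit with covariance proportional to $\gamma/(1-\beta)$, as $\gamma\to0$ with $\beta$ fixed. Our bounds need neither convexity nor a stationary law, and they allow $1-\beta\ll\gamma$.

Several ingredients come from elsewhere. The energy identity behind Theorem 3 is a fluctuation–dissipation relation in the sense of [Yaida, 2019]. Proposition 1 interpolates a gradient along a trigonometric orbit, as in the deterministic cycles of [Goujaud et al., 2025; Fotopoulos et al., 2026]. The link between volume contraction and entropy is classical [Ruelle, 1996], and entropy yields lower bounds in feedback control [Nair and Evans, 2004; Fang and Zhu, 2020]. [Balsubramani, 2026] records an information balance for momentum in phase space. For discrete noise we perturb the iterates by an auxiliary Gaussian, a device used for generalization bounds by [Neu et al., 2021]. We choose its covariance in the spirit of hypocoercivity [Villani, 2009] and compare entropies as in [Polyanskiy and Wu, 2016].

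## 2 Preliminaries

### 2.1 Notation

For a random vector $X$ we write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$, and $h(X)$ is its differential entropy. For $X\in\mathbb R^d$ we use the maximum-entropy bound $h(X)\le\frac d2\log(2\pi\mathrm e\operatorname{Var}X/d)$. For $m,K\ge1$, the error over a window of $K$ iterations and the long-run error are

$$\mathcal E_{m,K}=\frac1K\sum_{k=m+1}^{m+K}\mathbb E\|w^k-w^*\|^2,\qquad \mathcal E_\infty=\liminf_{K\to\infty}\mathcal E_{1,K}.$$

### 2.2 Assumptions

Throughout, $\nabla R_S$ is $L$-Lipschitz, $w^*$ is a global minimizer, and $(w^0,w^1)$ is square-integrable. Each theorem uses one of three noise models.

**Assumption 1.** *Each $e^k$ is square-integrable, has mean zero given $w^0,\dots,w^k$, and satisfies $\mathbb E\|e^k\|^2\ge\sigma_1^2>0$.*

This contains the noise model of [Deng et al., 2024], including singular covariances. In the other two models, $g^k=g(w^k,\xi^k)$, where the samples $\xi^k$ are i.i.d. and independent of $(w^0,w^1)$. The noise $e(w,\xi)=g(w,\xi)-\nabla R_S(w)$ has mean zero for every $w$.

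**Assumption 2.** *For every $w$, the noise has a density, $\mathbb E\|e(w,\xi)\|^2\le C(1+\|w\|^2)$, and*

$$h(e(w,\xi))\ge\tfrac d2\log(2\pi\mathrm e\,\sigma_2^2/d),$$

*where $C$ and $\sigma_2>0$ are constants.*

**Assumption 3.** *Each map $g(\cdot,\xi)$ is $L_0$-Lipschitz. For all $w$ we have $\|e(w,\xi)\|\le b(\xi)$ with $\mathbb Eb(\xi)^2<\infty$, and $\operatorname{Cov}e(w,\xi)\succeq\Sigma\succ0$. We put $\sigma_3^2=(\operatorname{Tr}\Sigma^{1/2})^2/d$.*

Assumption 3 covers all additive i.i.d. noise with finite, nonsingular covariance, such as random signs. It also covers independent mini-batches from a finite sum of smooth losses, if the gradient deviations are bounded and their covariance is uniformly nonsingular. For additive noise with law $\mathcal N(0,\frac{\sigma^2}dI)$, all three assumptions hold with $\sigma_1=\sigma_2=\sigma_3=\sigma$.

## 3 Heavy Ball Has a Noise Floor on Every Smooth Objective

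**Main Techniques.** We first show that the steps of SHB must be large, and then that large steps force a large error. The second implication uses only smoothness.

Let $x^k$ denote either $w^k-w^*$ or $w^k-\mathbb Ew^k$, and put

$$V_k=\mathbb E\|x^k\|^2,\qquad \mathcal V=\frac1K\sum_{k=1}^{K+1}V_k,\qquad \rho_0=1-\frac{\gamma L}{1+\beta}.$$

**Lemma 1.** *Suppose that each $e^k$ is square-integrable and has mean zero given the past. For every $\eta\in(0,1)$ there is an integer $t\in[(1-\eta)K,K]$ such that $V_t+V_{t+1}\le2\mathcal V/\eta$ and, for all $\rho\in[0,1]$,*

$$\sum_{k=1}^t\mathbb E\|x^{k+1}-\rho x^k\|^2\le(1+\rho^2-2\rho\rho_0)K\mathcal V+\frac{3\mathcal V}\eta+V_0+V_1. \tag{3}$$

For the first implication, observe that the noise-free map $(w^k,w^{k-1})\mapsto(w^{k+1},w^k)$ multiplies volume by $\beta^d$ for every objective. It can therefore remove very little of the entropy that the noise supplies. Write $H_k=h(w^{k+1},w^k)$.

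**Lemma 2.** *Let Assumption 2 hold, let $w^0,w^1$ be deterministic, and set $D_*=\gamma^2\sigma_2^2/(1-\beta^2)$. For $k\ge3$,*

$$h(w^{k+1}\mid w^k)\ge\frac d2\log\frac{2\pi\mathrm eD_*}d-\frac{\beta^2}{1-\beta^2}(H_k-H_{k-1}). \tag{4}$$

The last term telescopes, and the objective does not appear. All proofs not given in this section are in the Appendix.

### 3.1 Why No Smooth Objective Beats the Quadratic

Define

$$\rho_+=\max\{\rho_0,0\},\qquad\lambda=1-\rho_+^2,\qquad\Phi=\frac{\gamma^2\sigma_2^2}{(1-\beta^2)\lambda}.$$

Then $\Phi$ is the value of (2) at $\sigma=\sigma_2$ and $a=\min\{L,(1+\beta)/\gamma\}$. In particular,

$$\Phi\ge\frac{\gamma\sigma_2^2}{2L(1-\beta)}. \tag{5}$$

**Theorem 1.** *Let Assumption 2 hold. For all $\gamma>0$, $0\le\beta<1$ and $m,K\ge1$,*

$$\mathcal E_{m,K}\ge\Phi\left(1-\frac4{\sqrt{\lambda K}}-\frac{2+4\log K}{(1-\beta^2)K}\right). \tag{6}$$

*Hence $\mathcal E_\infty\ge\Phi$. For additive isotropic Gaussian noise, equality holds for $R_S(w)=\frac a2\|w\|^2$ with $a=\min\{L,(1+\beta)/\gamma\}$.*

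For that noise, Theorem 1 determines the minimum of the long-run error over all $L$-smooth objectives, at every $\gamma$ and $\beta$. The window may start at any time, so further training does not remove the error. With one more condition the bound passes to single iterates.

**Corollary 1.** *Let Assumption 2 hold with additive i.i.d. noise whose density is positive everywhere. Then either $\mathcal E_\infty=\infty$, or*

$$\liminf_{k\to\infty}\mathbb E\|w^k-w^*\|^2\ge\Phi.$$

The comparison with SGD also extends. Suppose that $R_S$ is $\nu$-strongly convex, $\gamma\le1/L$, and the noise is additive with law $\mathcal N(0,\frac{\sigma^2}dI)$. A gradient step is a $(1-\gamma\nu)$-contraction, so SGD has long-run error at most $\gamma\sigma^2/\nu$. By (5), the long-run error of SHB with the same learning rate is at least $\nu/(2L(1-\beta))$ times that of SGD, on every such objective.

### 3.2 Why Discrete Noise Does Not Help

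Iterates driven by mini-batches have no density, so Lemma 2 does not apply. We instead track the entropy of the state plus an independent Gaussian vector. Its covariance is tilted so that the distortion caused by one step is negligible compared with the entropy gained from sampling.

**Theorem 2.** *Let Assumption 3 hold, fix $\tau_0\in(1,2)$, and put $\Delta=\max\{1-\beta,\gamma^{\tau_0}\}$. Suppose that*

$$1-\beta\le\sqrt\gamma,\qquad K\ge\frac{\log^2(1/\gamma)}{\min\{\gamma,\Delta\}}.$$

*Then, for every $m\ge1$,*

$$\mathcal E_{m,K}\ge(1-o(1))\,\frac{\gamma\sigma_3^2}{2L\Delta}\qquad\text{as }\gamma\to0. \tag{7}$$

*The $o(1)$ term depends only on $\gamma,d,L,L_0,\Sigma,\tau_0$ and the law of $b(\xi)$.*

If $1-\beta=\Theta(\gamma^\tau)$ with $1\le\tau<2$, choose $\tau_0>\tau$. Then $\Delta=1-\beta$ for small $\gamma$, and (7) has order $\gamma^{1-\tau}$. By (2), its constant is attained by $\frac L2\|w\|^2$ when the noise is additive with isotropic covariance. For $\tau\ge2$, the theorem gives $\Omega(\gamma^{-1+\varepsilon})$ for every $\varepsilon>0$.

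### 3.3 Why a Variance Condition Alone Gives Less

**Theorem 3.** *Under Assumption 1, for all $\gamma>0$ and $0\le\beta<1$,*

$$\mathcal E_\infty\ge\frac{\gamma\sigma_1^2}{L\big(2(1-\beta)+\gamma L\big)}. \tag{8}$$

For $\gamma L\ll1-\beta$, this matches (2) with $a=L$ to leading order, so it covers the range $1-\beta>\sqrt\gamma$ omitted in Theorem 2. For $1\le\tau\le2$ it has constant order, which is at least $\gamma^{2-\tau}$. Unlike (5), it stays bounded as $\beta\to1$. This is unavoidable.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $\gamma L\le1$, and let $\beta<1$ be sufficiently close to 1, depending on $\gamma L$. Then there are an $L$-smooth strongly convex function on $\mathbb R$, a random initial pair, and identically distributed noises satisfying Assumption 1, such that*

$$|w^k-w^*|^2\le C\sigma_1^2/L^2\quad\text{for all }k.$$

The noise in this example depends on $w^{k-1}$, which Assumptions 2 and 3 exclude.

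## 4 Descending Warmup

The descending warmup of [Deng et al., 2024] lowers the momentum to a final value $\underline\beta$ in finitely many steps. Our theorems allow any square-integrable initial pair, so they apply with $\beta=\underline\beta$ once the warmup has ended. Under Assumption 2, (5) shows that a long-run error of at most $\epsilon$ requires

$$\frac\gamma{1-\underline\beta}\le\frac{2L\epsilon}{\sigma_2^2}.$$

This restriction on the final momentum holds for every smooth objective and every finite warmup.

## 5 Concluding Remarks

We have shown that the growth of the time-averaged error like $\gamma/(1-\beta)$ is a property of the heavy ball update on all smooth objectives. It holds for every $\beta$ under Assumption 2, and for $\tau<2$ under Assumption 3. Three questions remain open. 1) Does Theorem 2 hold with $\Delta=1-\beta$ when $\tau\ge2$? 2) Does the order $\gamma^{1-\tau}$ persist for $\tau>1$ under independent noise with singular covariance, where we only prove (8)? 3) What is the best constant for anisotropic noise?

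## Appendix

In Theorems 1 and 2 we condition on $(w^{m-1},w^m)$. This reduces the claims to $m=1$ with deterministic $w^0,w^1$. In those proofs we take $x^k=w^k-\mathbb Ew^k$. Then $V_0=V_1=0$ and $\mathcal E_{1,K}\ge\mathcal V$, so it suffices to bound $\mathcal V$.

### A Proof of Lemma 1

The interval $[(1-\eta)K,K]$ contains at least $\eta K$ integers. The sum of $V_t+V_{t+1}$ over them is at most $2K\mathcal V$, so one of them satisfies $V_t+V_{t+1}\le2\mathcal V/\eta$.

Let $c_k=\mathbb E\langle x^{k+1},x^k\rangle$ and $S_t=\sum_{k=1}^tV_k$. For either choice of $x^k$ we have $\mathbb E\langle\nabla R_S(w^k),x^k\rangle\le LV_k$. Indeed, we may subtract $\nabla R_S(w^*)=0$ in the first case and the constant $\nabla R_S(\mathbb Ew^k)$ in the second. Taking the inner product of (1) with $x^k$ gives

$$c_k+\beta c_{k-1}\ge(1+\beta)\rho_0V_k.$$

Summing, we obtain $\sum_{k=1}^tc_k\ge\rho_0S_t+\frac\beta{1+\beta}(c_t-c_0)$. Since $2\rho\beta/(1+\beta)\le1$,

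$$\sum_{k=1}^t\mathbb E\|x^{k+1}-\rho x^k\|^2\le(1+\rho^2-2\rho\rho_0)S_t+V_{t+1}+|c_t|+|c_0|.$$

The coefficient of $S_t$ is nonnegative, $S_t\le K\mathcal V$, and $|c_k|\le(V_k+V_{k+1})/2$. This proves (3). ∎

### B Proofs of Lemma 2, Theorem 1 and Corollary 1

**Proof of Lemma 2.** For $k\ge2$, conditioning on the whole past shows that $h(w^k)$ and $h(w^{k+1}\mid w^k)$ are at least $\frac d2\log(2\pi\mathrm e\gamma^2\sigma_2^2/d)$. The iterates are square-integrable, so all entropies below are finite, and

$$H_2\ge d\log(2\pi\mathrm e\gamma^2\sigma_2^2/d). \tag{9}$$

We use the entropy power inequality in the form of [Lieb, 1978]: if $X,Y$ are independent with finite entropies and $s\in[0,1]$, then

$$h(\sqrt s\,X+\sqrt{1-s}\,Y)\ge s\,h(X)+(1-s)h(Y).$$

Given $w^k$, the vectors $w^{k-1}$ and $e^k$ are independent, and $w^{k+1}$ is a translate of $-(\beta w^{k-1}+\gamma e^k)$. Apply the inequality conditionally with $s=\beta^2$, $X=w^{k-1}$ and $Y=\gamma e^k/\sqrt{1-\beta^2}$. Averaging over $w^k$ gives

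$$h(w^{k+1}\mid w^k)\ge\beta^2h(w^{k-1}\mid w^k)+(1-\beta^2)\frac d2\log\frac{2\pi\mathrm eD_*}d.$$

By the chain rule, $h(w^{k-1}\mid w^k)=h(w^{k+1}\mid w^k)-(H_k-H_{k-1})$. Substituting proves (4). ∎

**Proof of Theorem 1.** We may assume that $\mathcal V\le\Phi$ and that the bracket in (6) is positive. Then $\eta=(\lambda K)^{-1/2}<1/4$, $K>16$ and $(1-\beta^2)K>1$.

Take $t$ from Lemma 1 and put $D_k=\mathbb E\|x^{k+1}-\rho_+x^k\|^2$. Since $1+\rho_+^2-2\rho_+\rho_0=\lambda$, (3) gives

$$\sum_{k=1}^tD_k\le\lambda K\mathcal V(1+3\eta). \tag{10}$$

The maximum-entropy bound in $\mathbb R^{2d}$ gives $H_t\le d\log(2\pi\mathrm e\Phi/(\eta d))$. With (9), this yields

$$H_t-H_2\le d\log\frac1{\eta\lambda(1-\beta^2)}\le2d\log K,$$

because $1/(\eta\lambda)=\sqrt{K/\lambda}\le K$.

Next, $h(w^{k+1}\mid w^k)\le h(x^{k+1}-\rho_+x^k)\le\frac d2\log(2\pi\mathrm eD_k/d)$. Sum (4) over $3\le k\le t$ and use $\log y\le y-1$:

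$$\sum_{k=3}^t\Big(\frac{D_k}{D_*}-1\Big)\ge\sum_{k=3}^t\log\frac{D_k}{D_*}\ge-\frac{4\log K}{1-\beta^2}.$$

Since $D_*=\lambda\Phi$ and $t\ge(1-\eta)K$, comparison with (10) gives

$$(1+3\eta)\mathcal V\ge\Phi\Big(1-\eta-\frac{2+4\log K}{(1-\beta^2)K}\Big).$$

This implies (6). The equality case is (2). ∎

**Proof of Corollary 1.** Suppose that $\mathcal E_\infty<\infty$. The Markov chain $(w^{k+1},w^k)$ is Feller. Along a subsequence, the time averages of its laws have bounded second moments. By the Krylov–Bogoliubov argument, a weak limit $\pi$ of these averages is invariant, and it has a finite second moment. Theorem 1, applied to the chain started from $\pi$, gives $\mathbb E_\pi\|w-w^*\|^2\ge\Phi$.

The two-step transition law from every state has a positive density. Doob's theorem states that if the $n$-step transition laws are mutually equivalent for some $n$ and an invariant probability exists, then the chain converges to it in total variation from every state [Kulik and Scheutzow, 2015]. Lower semicontinuity of the second moment finishes the proof. ∎

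### C Proof of Theorem 2

All $O(\cdot)$ and $o(\cdot)$ terms are uniform as stated in the theorem. In particular, they do not depend on the iteration or on the law of the current state.

Put $M=\gamma^{-(2-\tau_0)/8}$. For small $\gamma$ and a sufficiently large fixed integer $\ell$,

$$M\Delta=o(1),\qquad(1-\beta)M^2\le1,\qquad\gamma^2M^6=o(\Delta),\qquad M^{-\ell/4}=o(\Delta). \tag{11}$$

Write points of $\mathbb R^{2d}$ as $(u,v)$. Let $G=(G_u,G_v)$ be a centered Gaussian vector, independent of the algorithm, with covariance

$$\Gamma=\begin{bmatrix}2M^5I&-M^3I\\-M^3I&MI\end{bmatrix}.$$

Given $G_u$, the covariance of $G_v$ is $\frac M2I$. Equivalently, the lower right block of $\Gamma^{-1}$ is $\frac2MI$.

For a density $p$, let $J(p)=\int\nabla_vp\,\nabla_vp^\top/p$ be its Fisher information matrix in $v$. For $f\in L^2(\mathbb R^{2d})$, let $\hat f(u,\omega)$ be its unitary Fourier transform in $v$, and define

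$$Q(f)=\iint_{\|\omega\|\le M^{-1/4}}\omega^\top\Sigma\omega\,|\hat f(u,\omega)|^2\,d\omega\,du.$$

Then $\sqrt Q$ is a seminorm, and $Q(f)=O(\|f\|_2^2)$.

**Lemma 3.** *Let $p$ be the density of $X=W+G$, where $W$ is square-integrable and independent of $G$.*

1. *For all $x\in\mathbb R^{2d}$ and $\delta\in\mathbb R^d$,*
$$-\log p(x+(0,\delta))\le-\log p(x)-\langle\nabla_v\log p(x),\delta\rangle+\|\delta\|^2/M.$$
2. *Adding an independent $\mathcal N(0,sI)$ vector to $X_v$ does not increase $\operatorname{Tr}J$, and it increases the entropy by at most $\frac s2\operatorname{Tr}J(p)$.*
3. $\operatorname{Tr}(\Sigma J(p))=4Q(\sqrt p)+o(\Delta)$.
4. $\operatorname{Tr}(\Sigma J(p))\ge d\sigma_3^2/\operatorname{Var}X_v$.

*Proof.* The function $\log p(x)+\frac12x^\top\Gamma^{-1}x$ is the logarithm of a Laplace transform, so it is convex. This gives part 1. Part 2 follows from the monotonicity of Fisher information under convolution and de Bruijn's identity [Dembo et al., 1991], applied conditionally on $X_u$.

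For part 3, let $\varphi$ be the density of $G$. For each multi-index $\alpha$,

$$\frac{\partial_v^\alpha p}p(X)=\mathbb E\Big[\frac{\partial_v^\alpha\varphi}\varphi(G)\,\Big|\,X\Big].$$

The variable inside the expectation is $\pm(2/M)^{|\alpha|/2}$ times a Hermite polynomial of a standard Gaussian vector. Hence $\partial_v^\alpha p/p$ has norm $O(M^{-|\alpha|/2})$ in each $L^r(p)$ with $r<\infty$.

By the chain rule, a $v$-derivative of $\sqrt p$ of order $\ell$ equals $\sqrt p$ times a linear combination of products of such ratios, each of total order $\ell$. Hölder's inequality and Plancherel's theorem give

$$\iint\|\omega\|^{2\ell}\,\big|\widehat{\sqrt p}\big|^2=O(M^{-\ell}).$$

Now $\operatorname{Tr}(\Sigma J(p))=4\iint\omega^\top\Sigma\omega\,|\widehat{\sqrt p}|^2$. The region $\|\omega\|>M^{-1/4}$ contributes $O(M^{(\ell-1)/2-\ell})=o(\Delta)$, which proves part 3.

For part 4, integration by parts gives

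$$\mathbb E\big\langle\Sigma^{1/2}\nabla_v\log p(X),\,X_v-\mathbb EX_v\big\rangle=-\operatorname{Tr}\Sigma^{1/2}.$$

Apply the Cauchy–Schwarz inequality. ∎

Let $Y_k=(w^k,w^{k+1}-w^k)/\gamma$. Then $Y_k=T_{\xi^k}(Y_{k-1})$, where

$$T_\xi(u,v)=\big(u+v,\ \beta v-g(\gamma(u+v),\xi)\big).$$

Let $T$ be the same map with $\nabla R_S$ in place of $g(\cdot,\xi)$. Put $h_k=h(Y_k+G)$ and $D_k=\operatorname{Var}(w^{k+1}-w^k)$.

Fix $k\ge1$ and write $Y=Y_{k-1}$. Let $p$ be the density of $X=T(Y)+G$. For a fixed sample value $\xi$, let $p_\xi$ be the density of $T_\xi(Y)+G$. The density of $Y_k+G$ is $\mathbb E_\xi p_\xi$. Set $Q_k=Q(\sqrt p)$.

**Step 1: the entropy lost for a fixed sample.** The map $T_\xi$ is a composition of two shears and the scaling $v\mapsto\beta v$. Hence

$$h(T_\xi(Y+G))=h_{k-1}+d\log\beta.$$

We can also write $T_\xi(Y+G)=T_\xi(Y)+AG+(0,\delta)$, where

$$A=\begin{bmatrix}I&I\\0&\beta I\end{bmatrix},\qquad\|\delta\|\le\gamma L_0\|G_u+G_v\|.$$

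In particular, $\mathbb E\|\delta\|^2=O(\gamma^2M^5)$. Direct multiplication gives

$$\Gamma+\begin{bmatrix}0&0\\0&\frac4MI\end{bmatrix}-A\Gamma A^\top=\begin{bmatrix}2M^3-M&-(1-\beta)M^3-\beta M\\-(1-\beta)M^3-\beta M&\frac4M+(1-\beta^2)M\end{bmatrix}\otimes I.$$

The diagonal entries are at least $M^3$ and $4/M$. By (11), the off-diagonal entry has absolute value at most $2M$. So this matrix is positive semidefinite.

Let $U$ be an independent centered Gaussian vector with this covariance, and let $p'$ be the density of $X'=T_\xi(Y)+AG+U$. Then $p'$ is $p_\xi$ convolved in $v$ with $\mathcal N(0,\frac4MI)$, so Lemma 3 applies to it. Adding $U$ does not decrease entropy, and entropy is at most cross-entropy. Therefore

$$\begin{aligned}h_{k-1}+d\log\beta&\le h(X'+(0,\delta))\le-\mathbb E\log p'(X'+(0,\delta))\\&\le h(p')+\frac1M\operatorname{Tr}J(p')+\Big(\frac M4+\frac1M\Big)\mathbb E\|\delta\|^2,\end{aligned}$$

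where the last line uses Lemma 3(1) and Young's inequality. Lemma 3(2) and (11) now give

$$h(p_\xi)\ge h_{k-1}+d\log\beta-\frac3M\operatorname{Tr}J(p_\xi)-o(\Delta). \tag{12}$$

**Step 2: comparison with a translate.** Let $q_\xi(u,v)=p(u,v+e(\gamma u,\xi))$, which is the density of $X-(0,e(\gamma X_u,\xi))$.

Condition on $Y$ and $G_u$. This vector and $T_\xi(Y)+G$ then have the same first component. Their second components are Gaussian with covariance $\frac M2I$, and their means differ by at most $2\gamma L_0\|G_u\|$, since $e(\cdot,\xi)$ is $2L_0$-Lipschitz. For two such Gaussians whose means differ by $z$, the squared $L^2$ distance between the square roots of the densities is at most $\|z\|^2/(2M)$. This squared distance is jointly convex, so

$$\|\sqrt{p_\xi}-\sqrt{q_\xi}\|_2^2=O(\gamma^2M^4). \tag{13}$$

Moreover, $\widehat{\sqrt{q_\xi}}(u,\omega)=\mathrm e^{\mathrm i\langle\omega,e(\gamma u,\xi)\rangle}\widehat{\sqrt p}(u,\omega)$, so $Q(\sqrt{q_\xi})=Q_k$. From (13), Lemma 3(3) and $\Sigma\succ0$ we obtain $\operatorname{Tr}J(p_\xi)=O(Q_k)+o(\Delta)$. Thus (12) becomes

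$$h(p_\xi)\ge h_{k-1}+d\log\beta-O(Q_k/M)-o(\Delta), \tag{14}$$

uniformly in $\xi$.

**Step 3: the entropy gained by sampling.** Let $B=\{b(\xi)\le M^{1/8}\}$, so that $\mathbb P(B)=1-o(1)$. Write $\mathbb E_B$ for expectation conditional on $B$, and put $\bar p=\mathbb E_Bp_\xi$. Concavity of entropy, together with the identity $h(\bar p)=\mathbb E_Bh(p_\xi)+\mathbb E_B\mathrm{KL}(p_\xi\|\bar p)$, gives

$$h_k\ge\mathbb E_\xi h(p_\xi)+\mathbb P(B)\,\mathbb E_B\mathrm{KL}(p_\xi\|\bar p). \tag{15}$$

We first compare the divergence with a Hellinger distance. Put $\zeta=M^{-1/8}$ and $\chi(s)=s^2\log s^2-s^2+1$. We have $\chi\ge0$ and $\chi(1)=\chi'(1)=0$, and $\chi''(s)=4+4\log s\ge4(1-\zeta)$ for $s\ge\mathrm e^{-\zeta}$. Hence, for all $s\ge0$,

$$\chi(s)\ge2(1-\zeta)(s-1)^2-2\cdot\mathbf 1\{s<\mathrm e^{-\zeta}\}.$$

Fix $\xi\in B$. Draw $\xi'$ independently, conditionally on $B$, and let $Z=T_{\xi'}(Y)+G$, which has density $\bar p$. Then

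$$\frac{p_\xi(Z)}{\bar p(Z)}=\mathbb E[\Lambda\mid Z],\qquad\Lambda=\frac{\varphi(Z-T_\xi(Y))}{\varphi(Z-T_{\xi'}(Y))}.$$

The two centers differ only in $v$, and by at most $2M^{1/8}$. Given $Y$ and $\xi'$, it follows that $\Lambda=\exp(rN-r^2/2)$ with $N$ standard normal and $r=O(M^{-3/8})$. Therefore $\mathbb E|\Lambda-1|^\ell=O(M^{-3\ell/8})$. By Jensen's and Markov's inequalities,

$$\mathbb P\big(p_\xi(Z)/\bar p(Z)<\mathrm e^{-2\zeta}\big)=O(\zeta^{-\ell}M^{-3\ell/8})=O(M^{-\ell/4})=o(\Delta).$$

Integrating the bound on $\chi(\sqrt{p_\xi/\bar p})$ against $\bar p$ yields

$$\mathrm{KL}(p_\xi\|\bar p)\ge2(1-\zeta)\|\sqrt{p_\xi}-\sqrt{\bar p}\|_2^2-o(\Delta). \tag{16}$$

Next, use (13) and the inequality $(y-z)^2\ge(1-1/M)y^2-Mz^2$. Since the mean minimizes the mean squared distance,

$$\begin{aligned}\mathbb E_B\|\sqrt{p_\xi}-\sqrt{\bar p}\|_2^2&\ge\Big(1-\frac1M\Big)\mathbb E_B\|\sqrt{q_\xi}-\mathbb E_B\sqrt{q_\xi}\|_2^2-o(\Delta)\\&=\Big(1-\frac1M\Big)\iint\big|\widehat{\sqrt p}\big|^2\big(1-|\psi_u(\omega)|^2\big)-o(\Delta),\end{aligned}$$

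where $\psi_u(\omega)=\mathbb E_B\,\mathrm e^{\mathrm i\langle\omega,e(\gamma u,\xi)\rangle}$.

Let $e_1,e_2$ be independent copies of $e(\gamma u,\xi)$ conditioned on $B$. For $\|\omega\|\le M^{-1/4}$ we have $|\langle\omega,e_1-e_2\rangle|\le2M^{-1/8}$. Hence

$$1-|\psi_u(\omega)|^2=\mathbb E\big[1-\cos\langle\omega,e_1-e_2\rangle\big]\ge(1-o(1))\,\omega^\top\operatorname{Cov}(e_1)\,\omega.$$

Because $\mathbb E[b^2\mathbf 1_{B^c}]\to0$, we have $\operatorname{Cov}(e_1)\succeq(1-o(1))\Sigma$ uniformly in $u$. The integrand is nonnegative at the remaining frequencies, so the double integral is at least $(1-o(1))Q_k$. Combining this with (14)–(16) gives

$$h_k-h_{k-1}\ge d\log\beta+(2-o(1))Q_k-o(\Delta). \tag{17}$$

**Step 4: summation.** The noise is conditionally centered, so $\operatorname{Var}X_v\le D_k/\gamma^2+dM$. Also, $-\log\beta\le(1+o(1))\Delta$. By Lemma 3(3) and 3(4), inequality (17) implies

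$$h_k-h_{k-1}\ge(1-o(1))\frac{d\sigma_3^2}{2(D_k/\gamma^2+dM)}-(1+o(1))d\Delta. \tag{18}$$

We may assume $\mathcal V\le\gamma^{-2}$, since otherwise (7) holds for small $\gamma$. Take $t$ from Lemma 1 with $\eta=(\gamma K)^{-1/2}=o(1)$. Then

$$\operatorname{Var}Y_t\le\frac{3(V_t+V_{t+1})}{\gamma^2}\le\frac6{\eta\gamma^4}.$$

Each of $1/\gamma$, $1/\eta$ and $M$ is at most $K$, and $h_0=h(G)\ge0$. Thus $h_t-h_0\le O(\log K)$. The condition on $K$ gives $(\log K)/K=o(\Delta)$.

Average (18) over $1\le k\le t$. Jensen's inequality and $M\Delta=o(1)$ give

$$\frac1t\sum_{k=1}^tD_k\ge(1-o(1))\frac{\gamma^2\sigma_3^2}{2\Delta}.$$

On the other hand, (3) with $\rho=1$ gives

$$\frac1t\sum_{k=1}^tD_k\le\frac Kt\Big(\frac{2\gamma L}{1+\beta}+\frac3{\eta K}\Big)\mathcal V=(1+o(1))\gamma L\,\mathcal V.$$

These two inequalities prove (7). ∎

### D Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** Take $x^k=w^k-w^*$. Put $v^k=w^k-w^{k-1}$, $P_k=\mathbb E\|v^k\|^2$ and $r_k=\mathbb ER_S(w^k)-R_S(w^*)$, so that $0\le r_k\le LV_k/2$. From $v^{k+1}=\beta v^k-\gamma g^k$ we obtain

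$$P_{k+1}-\beta^2P_k=\gamma^2\mathbb E\|e^k\|^2-\gamma\,\mathbb E\langle\nabla R_S(w^k),v^{k+1}+\beta v^k\rangle.$$

Smoothness gives

$$\mathbb E\langle\nabla R_S(w^k),v^{k+1}\rangle\le r_{k+1}-r_k+\tfrac L2P_{k+1},\qquad\mathbb E\langle\nabla R_S(w^k),v^k\rangle\le r_k-r_{k-1}+\tfrac L2P_k.$$

Sum up to the index $t$ of Lemma 1. With $C$ depending only on $\gamma$ and $L$,

$$t\gamma^2\sigma_1^2\le(1+\beta)\Big(1-\beta+\frac{\gamma L}2\Big)\sum_{k=1}^tP_{k+1}+C(V_0+V_1+V_t+V_{t+1}).$$

Applying (3) with $\rho=1$ and enlarging $C$, we get

$$(1-\eta)\gamma^2\sigma_1^2\le\gamma L\big(2(1-\beta)+\gamma L\big)\mathcal V+\frac CK\Big(\frac{\mathcal V}\eta+V_0+V_1\Big).$$

Since $\mathcal V=\mathcal E_{1,K}+V_1/K$, letting $K\to\infty$ and then $\eta\to0$ proves (8). ∎

**Proof of Proposition 1.** Let $N=\lceil\pi\sqrt{5/(\gamma L)}\,\rceil$ and $\theta=\pi/N$. Then $N\ge8$ and $\gamma L/20\le\theta^2\le\gamma L/5$. Put $\kappa=\sin(\theta/2)/16$ and

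$$a_j=\sin j\theta+\kappa\sin2j\theta,\qquad0\le j\le N.$$

We have $a_0=a_N=0$, and $0<a_j\le2$ otherwise. Define $F_0=0$ and

$$F_j=(1+\beta)a_j-a_{j+1}-\beta a_{j-1},\qquad1\le j<N.$$

First take $\beta=1$. Then $F_j=\mu_1\sin j\theta+\kappa\mu_2\sin2j\theta$, where $\mu_1=4\sin^2(\theta/2)$ and $\mu_2=4\sin^2\theta\in(\mu_1,4\mu_1]$. For distinct $i,j\in\{0,\dots,N-1\}$, set

$$s_1=2\cos\tfrac{(i+j)\theta}2\sin\tfrac{(i-j)\theta}2,\qquad s_2=2\cos\big((i+j)\theta\big)\sin\big((i-j)\theta\big).$$

Then $a_i-a_j=s_1+\kappa s_2$ and $F_i-F_j=\mu_1s_1+\kappa\mu_2s_2$.

If $i+j=N$, then $s_1=0\ne s_2$. Otherwise $|\cos\frac{(i+j)\theta}2|\ge\sin\frac\theta2$, so $s_1\ne0$ and $\kappa|s_2|\le|s_1|/8$. In both cases $a_i\ne a_j$ and

$$\frac{F_i-F_j}{a_i-a_j}\in\Big[\frac{4\mu_1}7,\,4\mu_1\Big].$$

By continuity, these finitely many slopes lie in $[\mu_1/2,5\mu_1]\subset(0,\gamma L]$ when $\beta$ is close enough to 1. Let $\gamma R_S'$ be the odd, piecewise linear function through the points $(a_j,F_j)$, $0\le j<N$, continued with slope $\mu_1$. Then $R_S$ is strongly convex and $L$-smooth, and $w^*=0$.

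We now define the noise on the $2N$ states $(w^k,w^{k-1})=\pm(a_j,a_{j-1})$, $1\le j\le N$. For $j<N$ we use no noise, and (1) moves to $\pm(a_{j+1},a_j)$. For $j=N$, the noise-free update is $\mp\beta a_{N-1}$, and $a_{N-1}<a_1$. We can therefore choose centered noise for which $w^{k+1}\in\{a_1,-a_1\}$. The conditional variance of $\gamma e^k$ is then

$$a_1^2-\beta^2a_{N-1}^2\ge4\kappa\sin\theta\sin2\theta\ge c\,\theta^3$$

for an absolute constant $c>0$.

Start this finite Markov chain from a stationary law, under which $j$ is uniform. The noises are identically distributed and conditionally centered. Their variance $\sigma_1^2$ satisfies $\gamma^2\sigma_1^2\ge c\,\theta^3/N\ge c'(\gamma L)^2$ for an absolute constant $c'>0$. Since $|w^k|\le2$, the claim holds with $C=4/c'$. ∎
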